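\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\prob}{\textsc{EqCenter}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Sim}{\mathcal{S}}
\newcommand{\Runf}{R^{*}_{unf}}

\title{How Many Centers Does Equity Take? \\ $\alpha$-Equitable $k$-Center Below $\alpha=2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In $\alpha$-Equitable $k$-Center, no point may be served more than $\alpha$ times worse than the points it considers similar to itself. Chakrabarti et al.\ showed that two centers always suffice for $\alpha=2$, and may fail for every $\alpha<2$. We ask whether more centers buy more equity. In general they do not: on the real line, even $n-1$ centers for $n$ points can fail for any given $\alpha<2$. In networks, that is, shortest-path metrics of connected unweighted graphs, they do. There, the smallest $\alpha$ that is always feasible is $1+\Theta(\min\{1,\log(n/k)/k\})$ for all $2\le k<n/2$. This threshold also has a jump. It equals $2$ up to $k=\log_2 n-O(\log\log n)$, and it is below $1.69$ from $k=\log_2 n+O(\log\log n)$ on. Once $k$ exceeds a constant times $\log n/(\alpha-1)$, the worst-case Price of Fairness is $\Theta(1/(\alpha-1))$, and we attain it in polynomial time for arbitrary similarity sets. Finally, for fixed $\alpha\in(1,2)$, feasibility in networks is decidable in time $n^{O(\log n)}$, which is optimal under the Exponential Time Hypothesis.
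\end{abstract}

\section{Introduction}\label{sec:intro}

A clustering gives each point a center, and the distance to that center measures how well the point is served. People tend to judge their service by comparison with their peers. Chakrabarti, Dickerson, Esmaeili, Srinivasan and Tsepenekas \cite{CDEST} made this comparison a constraint: the distance of a point may exceed that of its peers by a factor of at most $\alpha$.

Their study begins by locating the values of $\alpha$ for which the constraint can always be met. If we open two points at maximum distance and send everyone to the \emph{farther} one, then all service distances agree up to a factor of $2$. For each $\alpha<2$ they construct an infeasible instance, and so their algorithms are designed for $\alpha\ge2$.

A factor of two is a weak promise. A health authority that places clinics in a road network would rather tell residents that comparable commutes differ by ten percent, and it may be willing to open more clinics for that purpose. The infeasible instance of \cite{CDEST} is a cycle with a budget of $k=2$, so it does not say whether this can work. Hence our question: \emph{how much equity can be guaranteed with $k$ centers?}

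\subsection{Formal problem definitions}\label{sec:def}

An instance consists of a metric space $(\CC,d)$ with $n\ge2$ points, a budget $k$, a number $\alpha\ge1$, and a similarity set $\Sim_j\subseteq\CC$ for each $j\in\CC$. A solution is a set $S\subseteq\CC$ of at most $k$ centers with a map $\phi:\CC\to S$. We write $f(j)=d(j,\phi(j))$ and call $\max_j f(j)$ the cost. As in \cite{CDEST}, $\phi(j)$ need not be the center nearest to $j$, even if $j\in S$. The two constraints of \cite{CDEST}, imposed on each $j$ with $\Sim_j\neq\emptyset$, are the following.
\begin{itemize}
\item \textbf{Per-Point Fairness (\prob-PP):}
\begin{equation}\label{eq:PP} f(j)\le\alpha\min_{j'\in\Sim_j}f(j').\end{equation}
\item \textbf{Aggregate Fairness (\prob-AG):}
\begin{equation}\label{eq:AG} f(j)\le\frac{\alpha}{|\Sim_j|}\sum_{j'\in\Sim_j}f(j').\end{equation}
\end{itemize}
We denote by $\Runf$ the optimal cost without any fairness constraint. The \emph{Price of Fairness} (PoF) of an instance is its optimal fair cost divided by $\Runf$.

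Call a solution \emph{$\alpha$-uniform} if $\max_jf(j)\le\alpha\min_jf(j)$. Such a solution satisfies both constraints, whatever the similarity sets are. The two-center solution described above is $2$-uniform \cite[Lemma 2.2]{CDEST}.

\subsubsection{The structure of the metric}

A \emph{network} is the shortest-path metric of a connected unweighted graph with vertex set $\CC$. For $k\geq2$, let $\alpha^*(n,k)$ be the least $\alpha$ for which every instance on an $n$-point network with budget $k$ is feasible. There is one such threshold for each constraint, and every bound we state holds for both.

For any metric, $D$ is the diameter, $\rho=\min_c\max_jd(j,c)$ is the radius, and $B(j,t)$ is the closed ball of radius $t$ around $j$. We let $\eta$ be the least number such that $d$ is the shortest-path metric of a weighted graph on $\CC$ with no edge longer than $\eta$. Logarithms are to base $2$, and throughout we put
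\[
\ell=\lfloor\log n\rfloor+1,\qquad \beta=\Big\lceil\frac{2\alpha}{\alpha-1}\Big\rceil\quad(\beta=\infty\text{ if }\alpha=1).
\]

In \cite{CDEST}, similar points are assumed to be within distance $\psi\Runf$ of each other, for a constant $\psi$. Our algorithms do not need this assumption. The infeasible networks of Section \ref{sec:str} satisfy it with $\psi=3$, so imposing it with $\psi\geq3$ would not change our bounds on $\alpha^*(n,k)$.

\subsection{Our contributions and discussion of the results}\label{sec:contr}

We first show that, with no condition on the metric, additional centers do not help.

\begin{theorem}\label{thm:line}
For every $\alpha\in[1,2)$ and every $n>3+\frac1{2(2-\alpha)}$, there are $n$ points on the real line and similarity sets for which \prob-PP and \prob-AG are infeasible for all $k<n$.
\end{theorem}

In networks the picture is very different. Our main result determines the trade-off up to absolute constants.

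\begin{theorem}\label{thm:main}
For all $2\le k<n/2$,
\[
\alpha^*(n,k)=1+\Theta\Big(\min\Big\{1,\frac{\log(n/k)}{k}\Big\}\Big).
\]
Moreover, for every $\alpha\geq1$, every network has an $\alpha$-uniform solution with at most $2\ell\min\{\beta,D\}$ centers. The upper bounds are attained in polynomial time.
\end{theorem}

Thus $O(\varepsilon^{-1}\log n)$ centers make all service distances agree up to $1+\varepsilon$, and $O(D\log n)$ centers make them exactly equal. Next we locate, up to lower-order terms, the budget at which the barrier of $2$ is broken. At that budget the threshold drops by a constant at once.

\begin{theorem}\label{thm:jump}
Let $n\ge4$.
\begin{itemize}
\item[\textbf{(i)}] If $2\le k\le\log n-2\log\log n$, then $\alpha^*(n,k)=2$.
\item[\textbf{(ii)}] If $k\ge\log n+4\log\log n+26$, then $\alpha^*(n,k)\le\frac{1+\sqrt{33}}4<1.69$, and such a solution can be found in polynomial time.
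\end{itemize}
\end{theorem}

We do not know whether the constant in (ii) is the best possible. The method behind Theorem~\ref{thm:main} also applies to arbitrary metrics, and it loses no logarithm in networks that exclude a minor.

\begin{theorem}\label{thm:ext}
Let $k\ge2$. An $\alpha$-uniform solution with at most $k$ centers exists
\begin{itemize}
\item[\textbf{(i)}] in every finite metric space, with $\alpha=1+2\eta/D+8\ell/k$;
\item[\textbf{(ii)}] in every $K_h$-minor-free network, with $\alpha=1+O(h/k)$.
\end{itemize}
The coefficient $2$ in (i) cannot be lowered, and the order $1/k$ in (ii) is optimal for planar networks.
\end{theorem}

These theorems concern feasibility only. In general metrics the PoF is unbounded already at $\alpha=2$ \cite[Theorem 2.4]{CDEST}. In networks, the budget that guarantees feasibility also bounds the PoF, with no violation of $k$ or of $\alpha$.

\begin{theorem}\label{thm:pof}
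Let $\alpha\in(1,2)$, and consider instances on networks with $2\ell\beta\le k<n$ and arbitrary similarity sets. Under either constraint their PoF is at most $\beta$, and a feasible solution of cost at most $2\beta\Runf$ can be found in polynomial time. The supremum of their PoF is at least $\frac{\alpha}{2(\alpha-1)}$.
\end{theorem}

Lastly, we consider the problem of deciding whether a given instance is feasible.

\begin{theorem}\label{thm:eth}
Fix $\alpha\in(1,2)$. Under either constraint, feasibility on networks can be decided in time $n^{O(\log n)}$. Under the Exponential Time Hypothesis it cannot be decided in time $n^{o(\log n)}$.
\end{theorem}

Section \ref{sec:str} contains the infeasible instances, Section \ref{sec:alg} the algorithms and the PoF bounds, and Section \ref{sec:feas} the proof of Theorem \ref{thm:eth}.

\subsection{Related work}\label{sec:rel}

The closest work is \cite{CDEST}. Besides the structural results quoted above, it gives an algorithm for $\alpha\ge2$ of cost at most $5\max\{R^*,R_m\}$, where $R^*$ is the optimal fair cost and $R_m$ is the largest distance between similar points. It also computes an optimal assignment to given optimal centers, by a procedure that we reuse in Section \ref{sec:feas}. We know of no earlier work on how the feasibility threshold depends on $k$. A different notion of individual fairness \cite{JKL,MV} gives each point a fixed upper bound on its service distance, and makes no comparison with the service of others.

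For networks of diameter two, the upper bound of Theorem \ref{thm:main} is essentially a theorem of Erd\H{o}s, Faudree, Gy\'arf\'as and Schelp \cite{EFGS}. They prove that in every $2$-edge-coloring of $K_n$, some set of at most $t$ vertices dominates, in one color, all but at most $n/2^t$ vertices. Domination at an exact distance is studied as step or hop domination \cite{CHHS,HR}. There the distance is prescribed, whereas our bounds depend on being free to choose it.

Several of our tools have classical sources. Lemma \ref{lem:median} is an analogue, for medians, of the rendezvous number of Gross \cite{Gross}, and it comes from the minimax theorem in the same way. Lemma \ref{lem:random} is the standard probabilistic argument that Erd\H{o}s \cite{Erdos} gave for tournaments. The reduction in Section \ref{sec:feas} follows the plan of Megiddo and Vishkin \cite{MeVi} for domination in tournaments.

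\section{Structural limits of the problem}\label{sec:str}

All similarity sets in this section are singletons, so (\ref{eq:PP}) and (\ref{eq:AG}) coincide. We begin with the line.

\begin{proof}[Proof of Theorem \ref{thm:line}]
Let $m=n-2\geq2$ and $\gamma=\frac1{2(m-1)}$, so that $\gamma<2-\alpha$. The points are $x_0=0$, $x_{m+1}=-1$, and $x_i=1-(i-1)\gamma$ for $1\le i\le m$. Thus $x_1=1$ and $x_m=1/2$. Set $\Sim_{x_i}=\{x_{i-1}\}$ for $1\le i\le m+1$, and $\Sim_{x_0}=\{x_{m+1}\}$.

Take a feasible solution. For $1\le i\le m$, every distance from $x_i$ is either at most $x_i$ or equal to $1+x_i$. We show by induction that $f(x_i)\le x_i$ for these $i$. Since $f(x_0)\le1$, we have $f(x_1)\le\alpha<1+x_1$. For $2\le i\le m$,
\[
f(x_i)\le\alpha x_{i-1}\le x_{i-1}+\alpha-1=x_i+\gamma+\alpha-1<1+x_i .
\]
This completes the induction. Therefore $f(x_{m+1})\le\alpha/2<1$, which forces $f(x_{m+1})=0$. The constraints now give $f(x_0)=0$, then $f(x_1)=0$, and so on. Every point is a center, and hence $k\ge n$.
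\end{proof}

If we raise all positive distances below $1/2$ to $1/2$, we leave the line, but the proof is unchanged. The resulting instance satisfies the similarity assumption of \cite{CDEST} with $\psi=3$ for all $k<n$.

We turn to networks. By the next lemma, it is enough to rule out $1$-uniform solutions.

\begin{lemma}\label{lem:rigid}
In a network with $D\ge2$, let $\pi$ be a cyclic permutation of all of $\CC$, and set $\Sim_j=\{\pi(j)\}$. For $1\le\alpha<D/(D-1)$, a solution is feasible if and only if it is $1$-uniform.
\end{lemma}

\begin{proof}
The values of $f$ are integers in $[0,D]$. If $f(j)>f(\pi(j))$, then $f(\pi(j))\le D-1$, and so $f(j)\ge f(\pi(j))+1>\alpha f(\pi(j))$. A feasible solution therefore has $f(j)\le f(\pi(j))$ all the way around the cycle, which makes $f$ constant. The converse is immediate.
\end{proof}

The cube of a connected graph on at least three vertices is Hamiltonian \cite{Kar}. So we may always choose $\pi$ with $d(j,\pi(j))\le3$ for all $j$. As $\Runf\ge1$ for $k<n$, this gives $\psi=3$.

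Call a graph \emph{$q$-extendable} if for every set $U$ of at most $q$ vertices, some vertex outside $U$ is adjacent to all of $U$, and some vertex outside $U$ is adjacent to none of $U$. For $q\ge2$ such a graph has diameter $2$.

\begin{lemma}\label{lem:random}
If $q\ge2$ and $m-q>q2^q\ln m$, there is a $q$-extendable graph on $m$ vertices. In particular, one exists for $m=8^q$.
\end{lemma}

\begin{proof}
It suffices to check sets of size exactly $q$. The random graph $G(m,1/2)$ fails with probability at most
$2\binom mq(1-2^{-q})^{m-q}\le\exp\big(q\ln m-(m-q)2^{-q}\big)<1$.
For the last claim, note that $8^q\ge4q^22^q>q+q^22^q\ln8$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:jump}(i)]
The hypothesis forces $n\ge16$, so $k\le\log n\le n/4$. Also $2^k\le n/\log^2n$. Hence $k2^k\ln n\le n\ln2<n-k$, and there is a $k$-extendable graph on $n$ vertices. For any choice of at most $k$ centers in it, one point is at distance $1$ from all of them and another is at distance $2$ from all of them. No solution is $1$-uniform, and Lemma \ref{lem:rigid} with $D=2$ gives $\alpha^*(n,k)\ge2$. The two-center solution gives the reverse inequality.
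\end{proof}

For larger budgets we stretch an extendable graph by a factor $M$. The stretched graph contains $M$ layers that each need many centers, while one center is useful to only four layers.

\begin{lemma}\label{lem:layers}
Let $q\ge2$, $M\ge1$ and $n\ge64^qM$ be integers. There is an $n$-point network with $2\le D\le4M$ in which every $1$-uniform solution has more than $Mq/8$ centers.
\end{lemma}

\begin{proof}
Let $H$ be $q$-extendable with $m=8^q$ vertices. Replace each edge of $H$ by a path of length $M$. At each $x\in V(H)$ attach a path $x=x_0,x_1,\dots,x_M$, which we call the tail of $x$. This uses at most $m(M+1)+(M-1)\binom m2\le Mm^2\le n$ vertices. Reach exactly $n$ by attaching leaves to one vertex of $H$.

A vertex inside a subdivided edge has two \emph{roots}, the ends of that edge. Any other vertex has one root, the vertex of $H$ at which its tail or leaf is attached. Every vertex is within distance $M$ of its roots, so $2\le D\le4M$. If $c$ is not on the tail of $x$, then
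\begin{equation}\label{eq:root}
d(x_s,c)=s+\min_{u\text{ a root of }c}\big(M\,d_H(x,u)+d(u,c)\big).
\end{equation}

Suppose that every point has a center of $S$ at distance exactly $r$. For $0\le s\le M$, let $S_s$ be the set of centers at distance exactly $r$ from at least one point of the layer $\{x_s:x\in V(H)\}$.

We first show that a center $c$ lies in at most four sets $S_s$. If $c\in S_s$, then by (\ref{eq:root}) either $s\equiv r-d(u,c)\pmod M$ for a root $u$ of $c$, or $c$ is a tail vertex $x_t$ and $s=t\pm r$. The first option allows at most two values of $s$ per root. The second allows at most two values, and it occurs only if $c$ has a single root.

Next we show that $|S_s|>q/2$ whenever $s\ne r-2M$. Otherwise, the set $U$ of all roots of centers in $S_s$ has size at most $q$. There are two cases.
\begin{itemize}
\item $s>r-2M$: Choose $x\notin U$ adjacent in $H$ to no vertex of $U$. No $c\in S_s$ is on the tail of $x$, and (\ref{eq:root}) gives $d(x_s,c)\ge s+2M>r$ for all $c\in S_s$.
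\item $s<r-2M$: Choose $x\notin U$ adjacent in $H$ to every vertex of $U$. Again (\ref{eq:root}) applies, and it gives $d(x_s,c)\le s+M+M<r$ for all $c\in S_s$.
\end{itemize}
In both cases $x_s$ has no center at distance $r$, a contradiction. At least $M$ values of $s$ differ from $r-2M$, and so $4|S|\ge\sum_s|S_s|>Mq/2$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
Suppose first that $n\ge2^{14}k$. Put $q=\lfloor\frac16\log\frac n{4k}\rfloor$ and $M=\lceil8k/q\rceil$. Then $q\ge2$, $q\ge\frac1{14}\log(n/k)$ and $M\le4k$, so $64^qM\le n$. The network of Lemma \ref{lem:layers} has no $1$-uniform solution with $k$ centers. By Lemma \ref{lem:rigid},
\[
\alpha^*(n,k)-1\ge\frac1{4M}\ge\frac1{4+32k/q}\ge\frac1{36}\min\Big\{1,\frac qk\Big\}.
\]
Now suppose that $2k<n<2^{14}k$, and take the cycle on $n$ vertices. A center has at most two points at any given distance, so no solution is $1$-uniform. Lemma \ref{lem:rigid} gives $\alpha^*(n,k)-1\ge2/n\ge2^{-13}/k$. This is enough, because here $\log(n/k)<14$.
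\end{proof}

\section{Algorithms for \prob-PP and \prob-AG below $\alpha=2$}\label{sec:alg}

Our plan has two steps. We first find a distance $r$ and a small set of \emph{terminals}, such that each point has one terminal at distance at most $r$ and one at distance at least $r$. We then open centers along paths between the terminals. Seen from any point, the distance along these paths must pass through $r$. The right value of $r$ is given by the following lemma, which holds in every finite metric space.

\begin{lemma}\label{lem:median}
One can compute in polynomial time a distance $r$ between two points, with $D/2\le r\le\rho$, and probability distributions $\mu,\nu$ on $\CC$, such that for every $j\in\CC$,
\[
\mu\{c:d(j,c)\le r\}>\tfrac12\qquad\text{and}\qquad\nu\{c:d(j,c)\ge r\}\ge\tfrac12 .
\]
\end{lemma}

\begin{proof}
For each value $t$ taken by $d$, consider the zero-sum game with payoff $1$ if $d(j,c)\le t$ and $0$ otherwise. Its matrix is symmetric. By the minimax theorem its value is
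\[
v(t)=\max_\mu\min_j\mu(B(j,t))=\min_\nu\max_j\nu(B(j,t)),
\]
and linear programming finds optimal distributions. We have $v(0)=1/n\le1/2$ and $v(\rho)=1$. Let $r$ be the least value of $d$ with $v(r)>1/2$, and let $r^-$ be the preceding value of $d$. Take $\mu$ optimal for $r$ and $\nu$ optimal for $r^-$. The two inequalities follow, since $d(j,c)>r^-$ means $d(j,c)\ge r$. Any two balls of radius $r$ have $\mu$-mass above $1/2$, so they intersect, and hence $D\le2r$.
\end{proof}

We round these distributions with the usual greedy rule.

\begin{lemma}\label{lem:greedy}
Let $X\subseteq\CC$ carry nonnegative weights, and let $N_j\subseteq\CC$ be given for $j\in X$. Suppose that some distribution gives each $N_j$ mass at least $p$. Then we can efficiently choose at most $t$ points, such that the $j$ whose $N_j$ contains none of them carry at most a $(1-p)^t$ fraction of the weight.
\end{lemma}

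\begin{proof}
By averaging, at each step some point hits the sets $N_j$ of at least a $p$ fraction of the remaining weight. Choose such a point.
\end{proof}

\begin{lemma}\label{lem:chain}
In a network, let $\emptyset\ne T\subseteq\CC$, let $a\le b$ be integers, and put $w=b-a+1$. We can efficiently find a set $S$ with $|S|\le|T|\lceil D/w\rceil$ and the following property. Every $j$ with $\min_{c\in T}d(j,c)\le b$ and $\max_{c\in T}d(j,c)\ge a$ has a point of $S$ at distance in $[a,b]$.
\end{lemma}

\begin{proof}
Order $T$ arbitrarily and join consecutive terminals by shortest paths. On each path mark both ends and every $w$-th vertex. The marked vertices form a sequence of length at most $1+(|T|-1)\lceil D/w\rceil$, which contains $T$ and has steps of length at most $w$. Let $S$ be its set of vertices.

Suppose that $j$ satisfies the hypothesis but no point of $S$ is at distance in $[a,b]$ from it. Then all distances from $j$ along the sequence are at most $a-1$ or at least $b+1$, and both kinds occur. Two consecutive ones differ by at least $w+1$, contradicting the triangle inequality.
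\end{proof}

Algorithm \ref{alg:main} combines the three lemmas. Its parameter $t\geq1$ is an integer.

\begin{algorithm}[t]
Compute $r$ by Lemma \ref{lem:median}, and set $a\gets\lceil r/\alpha\rceil$\;
Choose $t$ terminals by Lemma \ref{lem:greedy}, with unit weights and $N_j=\{c:d(j,c)\le r\}$\;
Choose $t$ terminals by Lemma \ref{lem:greedy}, with unit weights and $N_j=\{c:d(j,c)\ge r\}$\;
Let $S$ be the set given by Lemma \ref{lem:chain} for all these terminals and the interval $[a,r]$\;
\For{every $j\in\CC$}{
If no center of $S$ is at distance in $[a,r]$ from $j$, add to $S$ a point at distance $r$ from $j$\;
Assign $j$ to a center of $S$ at distance in $[a,r]$\;
}
Return $S$ and the assignment\;
\caption{An $\alpha$-uniform solution in a network}\label{alg:main}
\end{algorithm}

\begin{lemma}\label{lem:alg}
Algorithm \ref{alg:main} returns an $\alpha$-uniform solution of cost at most $\rho$, with at most $2t\min\{\beta,D\}+2\lfloor n2^{-t}\rfloor$ centers.
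\end{lemma}

\begin{proof}
Every $j$ has a point at distance at least $\rho\ge r$, and a shortest path to that point contains a point at distance exactly $r$. So the loop is well defined. All assignment distances lie in $[r/\alpha,r]$.

The interval $[a,r]$ contains $w=r-\lceil r/\alpha\rceil+1\geq1$ integers, and $w>r\frac{\alpha-1}{\alpha}\ge D\frac{\alpha-1}{2\alpha}$. Hence
\begin{equation}\label{eq:width}
\lceil D/w\rceil\le\min\{\beta,D\},
\end{equation}
and Lemma \ref{lem:chain} opens at most $2t\min\{\beta,D\}$ centers. By Lemma \ref{lem:median}, both uses of Lemma \ref{lem:greedy} have $p=1/2$, so each misses at most $\lfloor n2^{-t}\rfloor$ points. Only missed points can add a center in the loop.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:main}]
The choice $t=\ell$ gives at most $2\ell\min\{\beta,D\}$ centers. For the bound on $\alpha^*(n,k)$, take $t=\lceil\log(4n/k)\rceil\le4\log(n/k)$ and $\varepsilon=20t/k$. If $\varepsilon\ge1$, use the two-center solution. Otherwise run Algorithm \ref{alg:main} with $\alpha=1+\varepsilon$. Then $\beta\le3+2/\varepsilon\le5/\varepsilon$, and the number of centers is at most $10t/\varepsilon+2n2^{-t}\le k/2+k/2$.
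\end{proof}

\subsection{Breaking the barrier with $(1+o(1))\log n$ centers}

Algorithm \ref{alg:main} pays for a path at each terminal, so it cannot match the leading constant of Theorem~\ref{thm:jump}(i). We now build paths for only $O(\log\log n)$ terminals. These serve all points that are not too far from the terminals. For the remaining points we push $\mu$ toward the terminals, which keeps its mass from coming too close to them.

\begin{proof}[Proof of Theorem \ref{thm:jump}(ii)]
Take $r,\mu,\nu$ from Lemma \ref{lem:median}, and put
\[
a=\lceil D/2\rceil\le r,\qquad s=\lfloor a/2\rfloor,\qquad b=r+s.
\]
We construct two solutions and keep the more uniform one.

For the first, apply Lemma \ref{lem:greedy} with unit weights, $N_j=\{c:d(j,c)\ge r\}$ and $t=\ell$. No point is missed, so $\ell$ centers allow all assignment distances to lie in $[r,D]$. This solution is $(2a/r)$-uniform.

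For the second, let $g=\lceil\log\log n\rceil+3$ and $\delta=2^{-g}\le1/(8\log n)$. Apply Lemma \ref{lem:greedy} with weights $\mu$ and $N_j=B(j,r)$. We get a set $Q$ of at most $g$ points with $\mu\{z:d(z,Q)>r\}\le\delta$. We serve each point $j$ at a distance in $[a,b]$, according to two cases.
\begin{itemize}
\item $d(j,Q)\le b$: Let $T$ consist of $Q$ and two points at distance $D$ from each other. One of those two is at distance at least $a$ from $j$, so Lemma \ref{lem:chain} serves all such $j$. Here $w\ge s+1>a/2\ge D/4$, and at most $4(g+2)$ centers are used.

\item $d(j,Q)\ge b+1$: For each $z\in\CC$, let $z'$ be the vertex reached by walking $\min\{s,d(z,Q)\}$ steps along a shortest path from $z$ to $Q$. Let $\mu'$ be the distribution of $z'$ when $z$ is drawn from $\mu$. With probability at least $1/2-\delta$, both $d(j,z)\le r$ and $d(z,Q)\le r$ hold. In that event $d(j,z')\le r+s=b$ and $d(z',Q)\le r-s$, and therefore
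\[
d(j,z')\ge d(j,Q)-d(z',Q)\ge(r+s+1)-(r-s)=2s+1\ge a.
\]
So $\mu'$ gives mass at least $1/2-\delta$ to $N_j=\{c:a\le d(j,c)\le b\}$. Apply Lemma \ref{lem:greedy} to these points, with unit weights and $t=\lceil\log n\rceil+1\le2\log n$. The number of missed points is at most
\[
n\big(\tfrac12+\delta\big)^t\le n2^{-t}e^{2\delta t}\le\tfrac12e^{1/2}<1 .
\]
\end{itemize}
The second solution has at most $t+4(g+2)\le\log n+4\log\log n+26$ centers, and $b/a\le r/a+1/2$.

With $x=r/a$, the better solution is $\min\{2/x,\,x+1/2\}$-uniform. This minimum is largest when the two terms agree, and then it equals $(1+\sqrt{33})/4$.
\end{proof}

\subsection{Arbitrary metrics and minor-free networks}

\begin{proof}[Proof of Theorem \ref{thm:ext}]
\textbf{(i)} If $k<2\ell$, the stated $\alpha$ exceeds $2$ and two centers suffice. Otherwise let $p=\lfloor k/(2\ell)\rfloor\ge k/(4\ell)$. Lemmas \ref{lem:median} and \ref{lem:greedy} give at most $2\ell$ terminals, such that every point has one at distance at most $r$ and one at distance at least $r$.

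Join consecutive terminals by shortest paths whose edges have length at most $\eta$. On each path, mark the start, and then repeatedly mark the first later vertex at distance at least $D/p$ from the last mark, or the end if there is none. This takes at most $p$ steps per path, each of length at most $w=D/p+\eta$. At most $2\ell p\le k$ vertices are marked. As in Lemma \ref{lem:chain}, every point has a marked vertex at distance in $[r,r+w]$, since otherwise one step would go from below $r$ to above $r+w$. Because $r\ge D/2$,
\[
\frac{r+w}{r}\le1+\frac{2\eta}D+\frac2p\le1+\frac{2\eta}D+\frac{8\ell}k .
\]
The instances of Theorem \ref{thm:line} have $\eta=1$ and $D=2$. Taking $k=n-1$ and $n\to\infty$ shows that the coefficient $2$ cannot be lowered.

\textbf{(ii)} We use two known facts. The balls of a $K_h$-minor-free graph form a set system of VC-dimension at most $h-1$ \cite{CEV,BT}. Also, for any distribution and any set system of VC-dimension at most $h$, some $O(h)$ points meet every set of mass at least $1/2$; this is the $\varepsilon$-net theorem \cite{HW,BEHW} with constant $\varepsilon$. Complementing all sets preserves VC-dimension. Apply the second fact to $\mu$ and the balls $B(j,r)$, and to $\nu$ and the complements of the balls $B(j,r-1)$. We get at most $Ch$ terminals, for an absolute constant $C$, such that every point has one at distance at most $r$ and one at distance at least $r$.

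By Lemma \ref{lem:chain} and (\ref{eq:width}), $Ch\beta$ centers then give an $\alpha$-uniform solution. If $5Ch<k$, the choice $\alpha=1+5Ch/k$ has $Ch\beta\le k$. Otherwise we use the two-center solution. For optimality, the cycle on $2k+1$ vertices has $D=k$ and no $1$-uniform solution with $k$ centers. By Lemma \ref{lem:rigid}, it requires $\alpha\ge k/(k-1)$.
\end{proof}

\subsection{Bounded PoF in networks}

If the radius of the network is large compared with $\Runf$, we keep the centers of an ordinary $k$-center solution and change only the assignment. If it is small, Algorithm \ref{alg:main} is already cheap.

\begin{proof}[Proof of Theorem \ref{thm:pof}]
Let $S$ be a set of at most $k$ centers, and let $R=\max_jd(j,S)$, a positive integer. Put $s=\lceil R(\alpha+1)/(\alpha-1)\rceil$. Then $s+R\le\alpha(s-R)$ and $s+R=\lceil2\alpha R/(\alpha-1)\rceil\le\beta R$.
\begin{itemize}
\item $s\le\rho$: Each $j$ has a point at distance exactly $s$. Assign $j$ to the center of $S$ nearest to that point. All assignment distances lie in $[s-R,s+R]$.
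\item $s>\rho$: Algorithm \ref{alg:main} with $t=\ell$ uses at most $2\ell\beta\le k$ centers, and has cost at most $\rho<s$.
\end{itemize}
Either way we get an $\alpha$-uniform solution of cost at most $\beta R$. An optimal $S$ gives the bound on the PoF. The algorithm of Gonzalez \cite{Gon} finds $S$ with $R\le2\Runf$ in polynomial time, which gives the algorithmic claim.

For the lower bound, take the cycle on $n=2k^2$ vertices, with $\Sim_j=\CC$ for all $j$. Then $\Runf\le k$, and $k\ge2\ell\beta$ for large $k$. Consider a solution of cost $b$ that satisfies (\ref{eq:AG}), which is the weaker constraint. Each integer is the assignment distance of at most $2k$ points. So the average of $b-f(j)$ is at least $\frac1k(0+1+\dots+(k-1))=\frac{k-1}2$. The constraint of a point with $f(j)=b$ gives $b\le\alpha(b-\frac{k-1}2)$. Hence the PoF is at least $\frac{k-1}k\cdot\frac\alpha{2(\alpha-1)}$, and we let $k\to\infty$.
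\end{proof}

\section{Solving the feasibility problem}\label{sec:feas}

By Theorem \ref{thm:main}, only logarithmic budgets can be infeasible for fixed $\alpha>1$. To handle them, we need to test a given set of centers. The next lemma is the assignment procedure of \cite[Section 4]{CDEST}, and we include the short argument because it is stated there for $\alpha\ge2$.

\begin{lemma}\label{lem:assign}
For any $\alpha\ge1$, either constraint and any nonempty $S\subseteq\CC$, we can decide in polynomial time whether a feasible assignment to $S$ exists.
\end{lemma}

\begin{proof}
Assign each point to its farthest center. While some $j$ violates its constraint, move $j$ to the farthest center that is strictly closer than its current one, and report failure if there is none. There are at most $n|S|$ moves. If $f^*$ comes from a feasible assignment, then $f\ge f^*$ holds throughout. Indeed, the right-hand sides of (\ref{eq:PP}) and (\ref{eq:AG}) are monotone in $f$, so a violation at $j$ implies $f(j)>f^*(j)$. The move is then possible and preserves $f(j)\ge f^*(j)$.
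\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eth}]
If $k\ge2\ell\beta$, the instance is feasible by Theorem \ref{thm:main}. Otherwise, apply Lemma \ref{lem:assign} to each of the $n^{O(\log n)}$ sets of at most $k$ centers.

The Exponential Time Hypothesis \cite{IP} implies that 3-SAT on $N$ variables has no $2^{o(N)}$-time algorithm. Take a formula with $N\ge2$ variables and $O(N^3)$ clauses. Put $k=\lceil\sqrt N\rceil$ and split the variables into $k$ blocks of size at most $k$. An \emph{option} is a block together with a truth assignment to it. The \emph{requirements} are the blocks, the clauses, and one extra symbol $\star$. An option meets its own block, the clauses in which it makes a literal true, and $\star$. The formula is satisfiable if and only if at most $k$ options together meet all requirements.

Let $H$ be the Paley graph of order $25^k$, which can be built in time $2^{O(k)}$. It is $k$-extendable, as is every Paley graph of order greater than $k^22^{2k-2}$ \cite{BoTh}. Our network has one vertex for each option, and a vertex $(e,y)$ for each requirement $e$ and each $y\in V(H)$. Its edges are as follows.
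\begin{itemize}
\item Any two options are adjacent.
\item An option is adjacent to $(e,y)$ if it meets $e$.
\item The vertices $(e,y)$ and $(e',y')$ are adjacent if $yy'$ is an edge of $H$.
\end{itemize}
For a set $S$ of at most $k$ vertices, let $Y_S$ be the set of second coordinates of the pairs in $S$. If $y\notin Y_S$ is adjacent in $H$ to all of $Y_S$, then $(\star,y)$ is at distance $1$ from all of $S$. So $D=2$, and in a $1$-uniform solution all assignment distances equal $1$. Choose the similarity sets of Lemma \ref{lem:rigid}, for any cyclic order. The instance is then feasible if and only if some set $S$ of at most $k$ vertices contains a neighbor of every vertex.

If the formula is satisfiable, the $k\ge2$ options of a satisfying assignment form such a set. Conversely, let $S$ be such a set, and choose $y\notin Y_S$ adjacent in $H$ to none of $Y_S$. For each requirement $e$, the neighbor of $(e,y)$ in $S$ must be an option that meets $e$. Hence the formula is satisfiable.

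The network has $n=2^{O(\sqrt N)}$ vertices and is built in time $2^{O(\sqrt N)}$. A feasibility test running in time $n^{o(\log n)}$ would therefore decide 3-SAT in time $2^{o(N)}$.
\end{proof}

\end{document}
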